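# Sparse and Low-Rank Covariance Estimation by a Single Convex Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding the $\ell_1$-norm to the nuclear norm is known not to combine the benefits of sparsity and low rank. We show that convexity is not the obstacle. Any countable family of convex penalties can be merged into one convex penalty whose Gaussian complexity, at every point, is at most five times that of any member plus four times the code length of that member. As a consequence, a single convex penalty recovers each $p\times p$ covariance matrix of rank $r$ with at most $k$ nonzero entries per row from $O(rk\log p)$ Gaussian measurements, without knowing $r$ or $k$. Convex penalized least squares on $n$ Gaussian samples attains the squared Frobenius risk $O(rk\log(np)/n)$, which is minimax up to the logarithm. The penalties come from a fixed point argument and are not claimed to be efficiently computable.

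## 1 Introduction

A large covariance matrix can be estimated accurately only under structural assumptions, and convex penalties are the usual way to impose them. Rothman [19] and Xue, Ma and Zou [23] combined sparsity with positive definiteness. Following Richard, Savalle and Vayatis [17], Zhou, Xiu, Luo and Kong [26] asked for low rank as well and studied

$$\hat\Sigma=\operatorname*{argmin}_{\Sigma\succeq0}\ \tfrac12\|\Sigma-\Sigma_n\|_F^2+\lambda\|\Sigma\|_1+\tau\|\Sigma\|_*, \tag{1}$$

where $\Sigma_n$ is the sample covariance matrix. Their bound on the squared error is proportional to the number $s$ of nonzero entries. Yet a matrix with $r$ rank-one blocks of size $k$ has $s=rk^2$ and only $rk$ parameters.

Oymak, Jalali, Fazel, Eldar and Hassibi [15] explained this gap. In recovery from linear measurements, a combination of norms does no better in order than the best of them alone; see also [11]. They asked whether a new convex penalty could capture all the structures at once. The atomic norm of Richard, Obozinski and Vert [16] succeeds for rank-one matrices with nearly flat factors. McRae, Romberg and Davenport [13] obtained optimal rates at rank one, with an atomic norm tuned to the sparsity level. We know of no earlier result giving the optimal order at arbitrary rank, or for general structures.

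Our contribution has two parts. The first is a general theorem. For a convex function $f$ and a standard Gaussian vector $g$, put

$$D_f(x)=\mathbb E\operatorname{dist}^2\big(g,\partial f(x)\big).$$

This quantity bounds both the denoising risk at $x$ and the number of measurements needed to recover $x$ [5, 14]. Given convex penalties $f_i$ and weights with $\sum_i w_i\le1$, we construct one convex $f$ such that

$$D_f(x)\le 5D_{f_i}(x)+4\log(1/w_i)\qquad\text{for all } x \text{ and all } i. \tag{2}$$

Model selection [1] and $Q$-aggregation [8] give risk bounds of this shape, but their penalties on $x$ are not convex. Inequality (2) shows that the selection can be built into a convex penalty.

The second part applies this to covariance matrices. Merging the nuclear norms restricted to all possible supports replaces $s$ by $rk$. For bounded rank, this is $O(\sqrt s)$.

Section 2 proves (2), and Section 3 derives the covariance results. Section 4 gives lower bounds for block matrices and treats other structures, including the model of [15]. Section 5 concludes, and two proofs are deferred to the Appendix.

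## 2 Merging Convex Penalties

Let $\mathbb V$ be a Euclidean space of dimension $N$ with norm $|\cdot|$. Let $g$ be standard Gaussian in $\mathbb V$, with law $\gamma$ and density $\varphi$. A *penalty* is a proper closed convex function $f:\mathbb V\to(-\infty,\infty]$. It is *homogeneous* if $f(tx)=tf(x)$ for all $t>0$. For a closed convex set $K$, put

$$D(K)=\mathbb E\operatorname{dist}^2(g,K),\qquad D(\emptyset)=\infty,$$

so that $D_f(x)=D(\partial f(x))$. Matrix spaces carry the Frobenius inner product, and $\|\cdot\|$ is the operator norm. The letter $C$ denotes absolute constants. Standard facts on Gaussian concentration and random matrices are taken from [22].

We first recall why $D_f$ matters; see [5, 14].

**Lemma 2.1.** *Let $f$ be a penalty and $x\in\mathbb V$.*

*(a) For $e\in\mathbb V$ and $\lambda>0$, the minimizer $\hat x$ of $\frac12|z-x-e|^2+\lambda f(z)$ satisfies $|\hat x-x|\le\operatorname{dist}(e,\lambda\partial f(x))$.*

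*(b) Let $A:\mathbb V\to\mathbb R^m$ be standard Gaussian, with $m\ge(\sqrt{D_f(x)}+t)^2+1$ and $t>0$. With probability at least $1-e^{-t^2/2}$, the point $x$ is the unique minimizer of $f$ on $\{z:Az=Ax\}$.*

Part (a) holds because the proximal map is nonexpansive and sends $x+\lambda\partial f(x)$ to $x$. Part (b) is Gordon's theorem, since every unit descent direction $d$ satisfies $\langle g,d\rangle\le\operatorname{dist}(g,\partial f(x))$.

The key step is the following inequality of Brunn–Minkowski type. The set $L$ may have measure zero, as subdifferentials usually do. The proof uses the transport method of McCann [12], Talagrand [20] and Cordero-Erausquin [7].

**Lemma 2.2.** *Let $K,L\subset\mathbb V$ be closed and convex, with $\gamma(K)>0$ and $L\neq\emptyset$. Then*

$$\gamma\big(\tfrac12K+L\big)\ \ge\ \gamma(K)\exp\big\{\tfrac14D(K)-\tfrac54D(L)\big\}. \tag{3}$$

**Proof.** Let $\Theta$ be a Lipschitz map that is the gradient of a convex function. Put $\psi=\mathrm{id}-\Theta$ and $\omega(t)=-t-\log(1-t)$. Gaussian integration by parts gives

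$$J(\Theta):=-\mathbb E\log\frac{\varphi(\Theta(g))\det\nabla\Theta(g)}{\varphi(g)}
=\tfrac12\mathbb E|\psi|^2+\mathbb E\operatorname{tr}\omega(\nabla\psi). \tag{4}$$

The fibres of $\Theta$ are convex. By the area formula almost every fibre is countable, so it has at most one point. Hence $\int\varphi(\Theta)\det\nabla\Theta=\gamma(\Theta(\mathbb V))$, and Jensen's inequality yields

$$-\log\gamma(\Theta(\mathbb V))\le J(\Theta). \tag{5}$$

Let $T:\mathbb V\to K$ be the Brenier map, the gradient of a convex function that pushes $\gamma$ to $\gamma(\cdot\mid K)$. By Caffarelli's contraction theorem [3], it is 1-Lipschitz. The Monge–Ampère equation $\varphi(T)\det\nabla T=\gamma(K)\varphi$ holds almost everywhere [12]. Thus $J(T)=-\log\gamma(K)$.

Let $P_L$ be the projection onto $L$, let $g'$ be an independent copy of $g$, and put

$$R(g)=\mathbb E_{g'}P_L\big(\tfrac12g+\tfrac{\sqrt3}2g'\big).$$

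This is a $\frac12$-Lipschitz gradient of a convex function, with values in $L$. Define

$$\Theta=\tfrac12T+R,\qquad u=\mathrm{id}-T,\qquad v=\mathrm{id}-2R.$$

Then $\Theta(\mathbb V)\subset\frac12K+L$ and $\mathrm{id}-\Theta=(u+v)/2$. Almost everywhere, $U=\nabla u$ and $V=\nabla v$ are symmetric, with $0\preceq U\prec I$ and $0\preceq V\preceq I$.

For $a\in[0,1)$ and $b\in[0,1]$ we claim that

$$\omega\big(\tfrac{a+b}2\big)\le\omega(a)+b^2. \tag{6}$$

This is clear if $b\le a$. Otherwise put $m=(a+b)/2$. Since $1-m\ge(1-a)/2$,

$$\omega(m)-\omega(a)=\int_a^m\frac{t\,dt}{1-t}\le m\,\frac{b-a}{1-a}\le b^2.$$

The eigenvalues of $U+V$ are majorized by the sums of the ordered eigenvalues of $U$ and $V$. As $\omega$ is convex, (6) gives

$$\operatorname{tr}\omega\big(\tfrac{U+V}2\big)\le\operatorname{tr}\omega(U)+\|V\|_F^2.$$

Inserting this and $\frac18|u+v|^2\le\frac14|u|^2+\frac14|v|^2$ in (4), we obtain

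$$J(\Theta)\le J(T)-\tfrac14\mathbb E|u|^2+\tfrac14\mathbb E|v|^2+\mathbb E\|V\|_F^2. \tag{7}$$

Since $T$ takes values in $K$, we have $\mathbb E|u|^2\ge D(K)$. For the last two terms, expand $h=\mathrm{id}-P_L=\sum_{j\ge0}h_j$ by Hermite degree, so that $\sum_j\mathbb E|h_j|^2=D(L)$. Mehler's formula gives $v=2\sum_j2^{-j}h_j$. Therefore

$$\tfrac14\mathbb E|v|^2+\mathbb E\|V\|_F^2=\sum_{j\ge0}(1+4j)4^{-j}\,\mathbb E|h_j|^2\le\tfrac54D(L).$$

Now (3) follows from (5) and (7). ∎

Fix a countable family of penalties $f_i$ and weights $w_i>0$ with $\sum_iw_i\le1$. Put

$$\beta(x)=\inf_i\big\{5D_{f_i}(x)+4\log(1/w_i)\big\},\qquad\Omega=\{x:\beta(x)<\infty\}.$$

For $F\subset\mathbb V$, a function $c:F\to\mathbb R$ and $x\in F$, define the *cell*

$$K_x^F(c)=\{q\in\mathbb V:\ c_y\ge c_x+\langle q,y-x\rangle\ \text{ for all }y\in F\}.$$

The *envelope* of $c$ is the supremum $f$ of all affine functions lying below $c$ on $F$. If all cells are nonempty, then $f$ is a penalty whose domain lies in the closed convex hull of $F$, and

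$$f(x)=c_x,\qquad K_x^F(c)\subset\partial f(x)\qquad(x\in F). \tag{8}$$

For $F\subset\Omega$, call $c$ *good on $F$* if $D(K_x^F(c))\le\beta(x)$ for all $x\in F$.

**Lemma 2.3.** *Every finite nonempty $F\subset\Omega$ has a good function.*

**Proof.** For a probability vector $\theta$ on $F$, let

$$K_x(\theta)=\{q:\ \theta_xe^{\langle q,x\rangle}\ge\theta_ye^{\langle q,y\rangle}\ \text{ for all }y\in F\}. \tag{9}$$

These sets cover $\mathbb V$, and $K_x(\theta)$ is empty when $\theta_x=0$. If all coordinates of $\theta$ are positive, they are the cells of $c=-\log\theta$.

Fix $\theta$ and $i$, and let $x\ne y$. We have $\langle q-q',x-y\rangle\ge0$ for $q\in K_x$ and $q'\in K_y$. The same holds for $q\in\partial f_i(x)$ and $q'\in\partial f_i(y)$. So the sets $\frac12K_x+\partial f_i(x)$, $x\in F$, are pairwise separated by hyperplanes, and their Gaussian measures sum to at most one. By Lemma 2.2,

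$$\sum_{x:\,\gamma(K_x)>0}\gamma(K_x)\exp\big\{\tfrac14D(K_x)-\tfrac54D_{f_i}(x)\big\}\le1.$$

Multiplying by $w_i$ and summing over $i$ gives

$$\sum_{x:\,\gamma(K_x)>0}\gamma(K_x)\exp\big\{\tfrac14\big(D(K_x)-\beta(x)\big)\big\}\le1\le\sum_x\gamma(K_x).$$

Hence every $\theta$ belongs to

$$\mathcal A_x=\{\theta:\ D(K_x(\theta))\le\beta(x)\}$$

for some $x$ with $\theta_x>0$.

The relation $q\in K_x(\theta)$ is closed in $(q,\theta)$. Thus $\operatorname{dist}(g,K_x(\theta))$ is lower semicontinuous in $\theta$, and $\mathcal A_x$ is closed by Fatou's lemma. The Knaster–Kuratowski–Mazurkiewicz lemma now gives a point $\theta$ lying in all the sets $\mathcal A_x$. Its cells are nonempty, so its coordinates are positive, and $c=-\log\theta$ is good. ∎

**Theorem 2.4.** *There is a penalty $f$ satisfying (2), whose domain lies in the closed convex hull of the domains of the $f_i$. If all the $f_i$ are homogeneous, then $f$ can be chosen homogeneous.*

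**Proof.** By (8), it suffices to find a function that is good on $\Omega$.

A function $c$ is good on $\Omega$ exactly when it is good on every finite subset. Indeed, $K_x^\Omega(c)$ is determined by a countable dense subset of the graph of $c$. It is therefore a decreasing intersection of cells $K_x^F(c)$ with $F$ finite, and monotone convergence applies.

Fix $x_0\in\Omega$ and normalize $c_{x_0}=0$. Any set $K$ with $D(K)\le\beta(x)$ contains a point of norm at most $\sqrt N+\sqrt{\beta(x)}$. So if $c$ is good on a set containing $x$ and $x_0$, then

$$|c_x|\le M_x:=\Big(\sqrt N+\sqrt{\beta(x)+\beta(x_0)}\Big)|x-x_0|.$$

Consider the compact product $\prod_{x\in\Omega}[-M_x,M_x]$. For each finite $F\ni x_0$, the elements that are good on $F$ form a closed set, again by Fatou's lemma. These sets are nonempty by Lemma 2.3, and they shrink as $F$ grows. Their intersection $\mathcal G$ is therefore nonempty and compact. This proves the first assertion.

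Suppose the $f_i$ are homogeneous. Then $\beta(tx)=\beta(x)$ for $t>0$, and we may take $x_0=0$. The set $\mathcal G$ is convex, because a cell of an average of two functions contains the Minkowski average of their cells. The commuting continuous linear maps $c\mapsto(c_{tx}/t)_{x\in\Omega}$, $t>0$, preserve $\mathcal G$. By the Markov–Kakutani theorem they have a common fixed point in $\mathcal G$. Its envelope is homogeneous. ∎

**Remark 2.5.** The closest precedent we know is in Chandrasekaran, Recht, Parrilo and Willsky [5]. They note that the normal cones of a vertex-transitive polytope with $M$ vertices each have measure $1/M$, and deduce that $O(\log M)$ measurements recover a vertex. Here the fixed point argument replaces symmetry, and Lemma 2.2 allows continuous models.

The logarithmic term in (2) cannot be dropped. Each coordinate axis of $\mathbb R^N$ has an indicator penalty with $D=1$, while the minimax denoising risk over their union is of order $\log N$ [9]. The theorem is consistent with the gaps between convex and Bayes procedures found in [4], since it compares with convex penalties and loses constants.

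## 3 A Convex Estimator for Sparse and Low-Rank Covariance

Let $p\ge2$ and $1\le r,k\le p$. Write $\mathcal C(r,k)$ for the set of positive semidefinite $p\times p$ matrices of rank at most $r$ with at most $k$ nonzero entries in each row. In this section $\mathbb V$ is the space of symmetric matrices, and $G$ is standard Gaussian in it.

We first show that low rank leaves few possible supports. The idea of counting through a sparse basis is from Golovnev, Regev and Weinstein [10].

**Lemma 3.1.** *The matrices of rank exactly $r$ in $\mathcal C(r,k)$ have at most $p^{7rk}$ different supports.*

**Proof.** Such a matrix has an invertible principal submatrix $\Sigma_{BB}$ with $|B|=r$, and

$$\det(\Sigma_{BB})\,\Sigma=\Sigma_{\cdot B}\operatorname{adj}(\Sigma_{BB})\,\Sigma_{\cdot B}^\top .$$

Choose $B$ and, for each column in $B$, a set of $k$ positions containing its support. There are at most $p^{2rk}$ choices. The right side then consists of $p^2$ polynomials of degree at most $r+1$ in $rk$ variables.

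By [18], any $m$ polynomials of degree at most $d$ in $\ell$ variables have at most $\binom{md+\ell}{\ell}\le(md+1)^\ell$ zero patterns. Here this is at most $p^{5rk}$. ∎

**Theorem 3.2.** *There is a homogeneous penalty $\rho$, depending only on $p$ and infinite outside the positive semidefinite cone, such that for all $r,k$ and all $\Sigma_0\in\mathcal C(r,k)$,*

$$D_\rho(\Sigma_0)\le C\,rk\log p. \tag{10}$$

**Proof.** For each $r,k$ and each support $S$ counted in Lemma 3.1, put $\tau=\sqrt{4k\log(2p)}$ and

$$f_{r,k,S}(\Sigma)=\begin{cases}\tau\operatorname{tr}\Sigma,&\Sigma\succeq0\text{ and }\operatorname{supp}\Sigma\subset S,\\ \infty,&\text{otherwise.}\end{cases}$$

Give this penalty the weight $p^{-9rk}$. The weights sum to at most $\sum_{r,k}p^{-2rk}\le1$. Let $\rho$ be the homogeneous penalty of Theorem 2.4.

Since $\partial\rho(0)$ contains every other subdifferential of $\rho$, we may assume that $\Sigma_0$ has rank exactly $r\ge1$ and support $S$. It remains to prove (10) for $f_{r,k,S}$.

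Let $G_S$ agree with $G$ on $S$ and vanish elsewhere. We have $\mathbb EG_S^2\preceq kI$, so the Gaussian series inequality [21] gives $\mathbb P\{\|G_S\|\ge t\}\le2pe^{-t^2/(2k)}$. Hence $\xi=(\|G_S\|-\tau)_+$ satisfies $\mathbb E\xi^2\le k/p$.

Split $A=\tau I-G_S$ into its positive and negative parts, $A=A_+-A_-$. Let $Q$ be the projection onto $\ker\Sigma_0$, and put

$$Y=\tau I-QA_+Q+(G-G_S).$$

Then $\langle Y,\Sigma\rangle\le f_{r,k,S}(\Sigma)$ for all $\Sigma$, with equality at $\Sigma_0$. So $Y$ is a subgradient at $\Sigma_0$. As $I-Q$ has rank $r$,

$$\|G-Y\|_F\le\|A_+-QA_+Q\|_F+\|A_-\|_F\le\sqrt{2r}\,(2\tau+\xi)+\sqrt p\,\xi .$$

Squaring and taking expectations completes the proof. ∎

**Corollary 3.3.** *Let $\Sigma_0\in\mathcal C(r,k)$, and take $m\ge Crk\log p$ Gaussian measurements $A\Sigma_0$. With probability at least $1-e^{-m/8}$, the matrix $\Sigma_0$ is the unique minimizer of $\rho(\Sigma)$ subject to $A\Sigma=A\Sigma_0$.*

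This is Lemma 2.1(b) with $t=\sqrt m/2$. We now turn to samples.

**Assumption 3.4.** *The vectors $X_1,\dots,X_n$ are i.i.d. $N(0,\Gamma)$, where $\Gamma=\Sigma_0+\sigma^2I$, $\Sigma_0\in\mathcal C(r,k)$ and $\|\Gamma\|\le\bar\lambda$. The numbers $\sigma\ge0$ and $\bar\lambda$ are known.*

The setting of [26] has $\sigma=0$. Put $\Sigma_n=\frac1n\sum_lX_lX_l^\top$ and $\Xi=\Sigma_n-\Gamma$. Centering the sample would only replace $n$ by $n-1$. For a penalty $f$, the analogue of (1) is

$$\hat\Sigma_f=\operatorname*{argmin}_\Sigma\ \tfrac12\|\Sigma+\sigma^2I-\Sigma_n\|_F^2+f(\Sigma). \tag{11}$$

**Theorem 3.5.** *Let $\lambda=2\bar\lambda(\sqrt n+3\sqrt p)/n$. Under Assumption 3.4, for all $r$ and $k$,*

$$\mathbb E\|\hat\Sigma_{\lambda\rho}-\Sigma_0\|_F^2\le C\bar\lambda^2\Big(1+\frac pn\Big)\frac{rk\log p}{n}.$$

**Proof.** By Lemma 2.1(a), the risk is at most $\mathbb E\Phi(\Xi)$, where $\Phi=\operatorname{dist}^2(\cdot,\lambda\partial\rho(\Sigma_0))$ is convex.

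Let $X$ be the $n\times p$ data matrix and $X'$ an independent copy. The matrices $Y=(X+X')/\sqrt2$ and $Y'=(X-X')/\sqrt2$ are again independent copies of $X$. Since $X^\top X-X'^\top X'=Y^\top Y'+Y'^\top Y$, Jensen's inequality gives

$$\mathbb E\Phi(\Xi)\le\mathbb E\Phi\big((Y^\top Y'+Y'^\top Y)/n\big).$$

Given $Y$, the argument on the right is a centered Gaussian element of $\mathbb V$. Its variance in each unit direction is at most $a^2$, where $a=2\sqrt{\bar\lambda}\,\|Y\|/n$. Adding an independent centered Gaussian can only increase the mean of $\Phi$. So the right side is at most $\mathbb E\Phi(\max\{a,\lambda\}G)$, and

$$\big(\mathbb E\Phi(\Xi)\big)^{1/2}\le\lambda\sqrt{D_\rho(\Sigma_0)}+p\,\big(\mathbb E(a-\lambda)_+^2\big)^{1/2}.$$

Finally, $\mathbb P\{\|Y\|>\sqrt{\bar\lambda}(\sqrt n+\sqrt p+t)\}\le e^{-t^2/2}$. The last term is therefore at most $3\bar\lambda pe^{-p}/n\le\lambda$. Now apply (10). ∎

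When $p$ is much larger than $n$, the factor $1+p/n$ can be removed by fitting the cells to the sampling noise. The penalty then depends on $r$ and $k$. The next two results are proved in the Appendix.

**Lemma 3.6.** *The set $\{\Sigma\in\mathcal C(r,k):\|\Sigma\|\le1\}$ contains an $n^{-1/2}$-net $F$ in Frobenius norm with $\log|F|\le Crk\log(np)$.*

**Theorem 3.7.** *Suppose $rk\log(np)\le n$. There is a penalty $f$, depending only on $n,p,r,k,\bar\lambda$ and infinite outside the positive semidefinite cone, such that under Assumption 3.4,*

$$\mathbb E\|\hat\Sigma_f-\Sigma_0\|_F^2\le C\bar\lambda^2\,\frac{rk\log(np)}n .$$

**Remark 3.8.** Suppose $\Sigma_0\succeq0$ has rank $r$, $s$ nonzero entries and $q$ nonzero rows. The correlation matrix $R$ of these $q$ variables satisfies $q^2=(\operatorname{tr}R)^2\le r\|R\|_F^2\le rs$. So one can always take $k\le\sqrt{rs}$. For bounded rank, the bounds above are proportional to $\sqrt s$, whereas those of [26] are proportional to $s$.

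## 4 Two Examples

### 4.1 Example I: Block Structure

Let $rk\le p$, and consider matrices with $r$ rank-one diagonal blocks of size $k$, so that $s=rk^2$.

*The rate of Theorem 3.7 is minimax up to the logarithm.* Let $2\le k\le n$, $\sigma^2=\frac12$ and $\bar\lambda=1$. Take blocks $\frac12vv^\top$ with

$$v=\big(\sqrt{1-(k-1)\delta^2},\ \pm\delta,\dots,\pm\delta\big)^\top,$$

where $\delta$ is a small constant multiple of $n^{-1/2}$. Each of the $r(k-1)$ signs determines its own entry in the first row of a block, and flipping it moves that entry by at least $\delta/2$. A flip changes the law of the sample by at most $Cn\delta^2$ in Kullback–Leibler divergence. By Assouad's lemma, every estimator has maximal risk at least of order $rk/n$.

*No tuning of (1) achieves (10).* We give a short version of the argument of [15]. Let $\Sigma_0$ have blocks with all entries $1/k$. Let $f=\lambda\|\cdot\|_1+\tau\|\cdot\|_*$ on the positive semidefinite cone, with any $\lambda,\tau\ge0$.

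Every $Y\in\partial f(\Sigma_0)$ satisfies $\langle Y,\Sigma_0\rangle=f(\Sigma_0)=r(\lambda k+\tau)$. Since $\|\Sigma_0\|_F^2=r$, this gives

$$D_f(\Sigma_0)\ge r(\lambda k+\tau)^2.$$

Also $\langle Y,G_+\rangle\le f(G_+)\le(\lambda p+\tau\sqrt p)\|G_+\|_F$. Since $\mathbb E\|G_+\|_F^2\ge p^2/4$, this gives

$$\sqrt{D_f(\Sigma_0)}\ge p/2-\lambda p-\tau\sqrt p.$$

Use the first bound if $\lambda\ge1/8$ or $\tau\ge\sqrt p/8$, and the second otherwise. In all cases,

$$D_f(\Sigma_0)\ge\tfrac1{64}\min\{s,\,rp\}.$$

For $r=k=\sqrt p$ this is of order $p^{3/2}$, while $D_\rho(\Sigma_0)\le Cp\log p$.

### 4.2 Example II: Submatrix and Subspace Structures

The main example of [15] consists of $p_1\times p_2$ matrices $M$ of rank $r\ge1$ supported on a $k_1\times k_2$ submatrix. For index sets $I,J$ of these sizes, let $f_{I,J}=\tau\|\cdot\|_*$ on matrices supported in $I\times J$ and $\infty$ elsewhere, with $\tau=\sqrt{k_1}+\sqrt{k_2}$. The usual description of the subdifferential of the nuclear norm gives

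$$\operatorname{dist}(G,\partial f_{I,J}(M))\le\sqrt{2r}\,\|G_{IJ}\|+\tau\sqrt r+\sqrt{k_1}\,(\|G_{IJ}\|-\tau)_+ .$$

Thus $D_{f_{I,J}}(M)\le Cr(k_1+k_2)$. Use the weights $2^{-k_1-k_2}\binom{p_1}{k_1}^{-1}\binom{p_2}{k_2}^{-1}$. Theorem 2.4 gives one homogeneous penalty such that, for all $r,k_1,k_2$,

$$D_f(M)\le C\Big\{r(k_1+k_2)+k_1\log\frac{ep_1}{k_1}+k_2\log\frac{ep_2}{k_2}\Big\}.$$

This is the minimax denoising rate of Yang, Ma and Buja [24], with no extra logarithm. By Lemma 2.1(b), the same order of measurements gives exact recovery. So a convex penalty that exploits both structures, as sought in [15], exists at every rank.

Next let $V_i$ be any countable family of subspaces, and let $f_i$ be zero on $V_i$ and infinite elsewhere. Theorem 2.4 gives

$$D_f(x)\le5\dim V_i+4\log(1/w_i)\qquad(x\in V_i),$$

whatever the angles between the subspaces.

For instance, take the spans of subsets of the $p$ columns of a design matrix $A$. Given $y=A\theta_0+\sigma g$, minimize the convex function $\frac12|y-A\theta|^2+\sigma f(A\theta)$. For every $k\ge1$ and every $k$-sparse $\theta_0$,

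$$\mathbb E|A\hat\theta-A\theta_0|^2\le C\sigma^2k\log(ep/k).$$

No condition on the design is needed. Convex penalties that are separable over the coordinates cannot achieve this [25].

## 5 Conclusion

Convex penalties can be merged at the usual price of model selection. For sparse and low-rank covariance matrices, this gives convex estimators whose error is governed by the number of parameters. The loss in (1) therefore comes from the way the two norms are combined.

These are existence results. An efficient construction in full generality is not to be expected, in view of the planted clique reductions for sparse principal components [2]. They show that the gap between tractable convex relaxations [6] and model selection cannot be attributed to convexity alone.

## Appendix

**Proof of Lemma 3.6.** Put $\eta=1/(4p\sqrt n)$. Given $\Sigma$, choose $B$ maximizing $\eta^{-|B|}\det\Sigma_{BB}$, the empty determinant being 1. Then $|B|\le r$. Put $\tilde\Sigma=\Sigma_{\cdot B}\Sigma_{BB}^{-1}\Sigma_{B\cdot}$.

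Comparing $B$ with $B\cup\{i\}$ shows that the positive semidefinite matrix $\Sigma-\tilde\Sigma$ has diagonal entries at most $\eta$. Hence $\|\Sigma-\tilde\Sigma\|_F\le1/(4\sqrt n)$. Comparing $B$ with $B\setminus\{i\}$ gives $(\Sigma_{BB}^{-1})_{ii}\le1/\eta$. Hence $\|\Sigma_{BB}^{-1}\|\le r/\eta$.

If $\Sigma$ and $\Sigma'$ have the same $B$, it follows that

$$\|\Sigma-\Sigma'\|_F\le\frac1{2\sqrt n}+3(r/\eta)^2\|\Sigma_{\cdot B}-\Sigma'_{\cdot B}\|_F .$$

Classify the matrices by $B$, by the positions of the at most $rk$ nonzero entries of $\Sigma_{\cdot B}$, and by their values rounded to precision $(np)^{-C}$. There are $(np)^{O(rk)}$ classes, each of diameter at most $n^{-1/2}$. Take one matrix from each. ∎

**Proof of Theorem 3.7.** By scaling, assume $\bar\lambda=1$. Put $H=rk\log(np)$ and $\varepsilon=\sqrt{H/n}\le1$, and take $F$ from Lemma 3.6. Let $Z$ be a standard Gaussian $n\times p$ matrix, and put $W(Z)=Z^\top Z/n-I$.

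*The penalty.* The sets (9) cover $\mathbb V$, and $\mathbb P\{W(Z)\in K_x(\theta)\}$ is upper semicontinuous in $\theta$. As in Lemma 2.3, the Knaster–Kuratowski–Mazurkiewicz lemma gives a $\theta$ for which all these probabilities are at least $1/|F|$. Let $f$ be the envelope of $-\log\theta$. Its domain is $\operatorname{conv}F$, and by (8),

$$\mathbb P\{W(Z)\in\partial f(x)\}\ge1/|F|\qquad(x\in F). \tag{12}$$

*Reduction to white noise.* Fix $x\in F$ with $\|x-\Sigma_0\|_F\le n^{-1/2}$. Define the nonnegative convex function

$$\Psi(M)=\sup_{z\in\operatorname{conv}F}\frac{\langle M,z-x\rangle-f(z)+f(x)}{\|z-x\|_F+\varepsilon}.$$

Let $\hat z$ minimize $\frac12\|z-x-\Xi\|_F^2+f(z)$. Its optimality condition gives

$$\|\hat z-x\|_F^2\le\Psi(\Xi)\big(\|\hat z-x\|_F+\varepsilon\big),$$

so $\|\hat z-x\|_F\le2\Psi(\Xi)+\varepsilon$. The proximal map is nonexpansive, and therefore

$$\|\hat\Sigma_f-\Sigma_0\|_F\le2\Psi(\Xi)+\varepsilon+2n^{-1/2}. \tag{13}$$

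Write $Z=X+X''$, where $X$ is the data matrix and $X''$ is independent of it, with i.i.d. $N(0,I-\Gamma)$ rows. Then $\mathbb E[W(Z)\mid X]=\Xi$. By Jensen's inequality, $\mathbb E\Psi(\Xi)^2\le\mathbb E\Psi(W(Z))^2$.

*A bound on $\|Z\Delta\|_F$.* Let $\kappa$ be the supremum of $|Zy|$ over vectors with $|y|\le n^{-1/2}$ and $\|y\|_1\le(\log p)^{-1/2}$. The Chevet–Gordon inequality gives $\mathbb E\kappa\le C$, and concentration gives $\mathbb E\kappa^4\le C$. For every $y$,

$$|Zy|\le\kappa\big(\sqrt n\,|y|+\sqrt{\log p}\,\|y\|_1\big).$$

Each $\Sigma\in F$ satisfies $\sum_j\|\Sigma_{\cdot j}\|_1^2\le k\|\Sigma\|_F^2\le rk$. So $\Delta=z-x$ satisfies $\sum_j\|\Delta_{\cdot j}\|_1^2\le4rk$ for every $z\in\operatorname{conv}F$. Applying the preceding inequality to each column gives

$$\|Z\Delta\|_F\le2\kappa\sqrt n\,\big(\|\Delta\|_F+\varepsilon\big). \tag{14}$$

*Concentration.* Let $Z'$ be a nearest matrix to $Z$ with $W(Z')\in\partial f(x)$, and put $t=\|Z-Z'\|_F$. By (12) and Gaussian concentration, $\mathbb Et^4\le CH^2$. Since $W(Z')$ is a subgradient at $x$,

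$$\begin{aligned}\langle W(Z),\Delta\rangle-f(z)+f(x)&\le\langle W(Z)-W(Z'),\Delta\rangle\\&=\frac1n\langle Z-Z',(Z+Z')\Delta\rangle\\&\le\frac tn\big(2\|Z\Delta\|_F+t\|\Delta\|_F\big).\end{aligned}$$

With (14), this yields $\Psi(W(Z))\le4\kappa t/\sqrt n+t^2/n$. Hence $\mathbb E\Psi(W(Z))^2\le C(H/n+H^2/n^2)\le C\varepsilon^2$. The theorem now follows from (13). ∎

## References

[1] A. Barron, L. Birgé and P. Massart, Risk bounds for model selection via penalization, *Probab. Theory Related Fields* 113 (1999).

[2] Q. Berthet and P. Rigollet, Complexity theoretic lower bounds for sparse principal component detection, *COLT* (2013).

[3] L. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, *Comm. Math. Phys.* 214 (2000).

[4] M. Celentano and A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, arXiv:1903.10603.

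[5] V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky, The convex geometry of linear inverse problems, *Found. Comput. Math.* 12 (2012).

[6] V. Chandrasekaran and M. Jordan, Computational and statistical tradeoffs via convex relaxation, *Proc. Natl. Acad. Sci.* 110 (2013).

[7] D. Cordero-Erausquin, Some applications of mass transport to Gaussian-type inequalities, *Arch. Ration. Mech. Anal.* 161 (2002).

[8] D. Dai, P. Rigollet and T. Zhang, Deviation optimal learning using greedy $Q$-aggregation, *Ann. Statist.* 40 (2012).

[9] D. Donoho, I. Johnstone, J. Hoch and A. Stern, Maximum entropy and the nearly black object, *J. Roy. Statist. Soc. B* 54 (1992).

[10] A. Golovnev, O. Regev and O. Weinstein, The minrank of random graphs, *IEEE Trans. Inform. Theory* 64 (2018).

[11] M. Kliesch, S. Szarek and P. Jung, Simultaneous structures in convex signal recovery: revisiting the convex combination of norms, arXiv:1904.07893.

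[12] R. McCann, A convexity principle for interacting gases, *Adv. Math.* 128 (1997).

[13] A. McRae, J. Romberg and M. Davenport, Optimal convex lifted sparse phase retrieval and PCA with an atomic matrix norm regularizer, *IEEE Trans. Inform. Theory* 69 (2023).

[14] S. Oymak and B. Hassibi, Sharp MSE bounds for proximal denoising, *Found. Comput. Math.* 16 (2016).

[15] S. Oymak, A. Jalali, M. Fazel, Y. Eldar and B. Hassibi, Simultaneously structured models with application to sparse and low-rank matrices, arXiv:1212.3753.

[16] E. Richard, G. Obozinski and J.-P. Vert, Tight convex relaxations for sparse matrix factorization, arXiv:1407.5158.

[17] E. Richard, P.-A. Savalle and N. Vayatis, Estimation of simultaneously sparse and low rank matrices, arXiv:1206.6474.

[18] L. Rónyai, L. Babai and M. Ganapathy, On the number of zero-patterns of a sequence of polynomials, *J. Amer. Math. Soc.* 14 (2001).

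[19] A. Rothman, Positive definite estimators of large covariance matrices, *Biometrika* 99 (2012).

[20] M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.* 6 (1996).

[21] J. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).

[22] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).

[23] L. Xue, S. Ma and H. Zou, Positive definite $\ell_1$ penalized estimation of large covariance matrices, arXiv:1208.5702.

[24] D. Yang, Z. Ma and A. Buja, Rate optimal denoising of simultaneously sparse and low rank matrices, arXiv:1405.0338.

[25] Y. Zhang, M. Wainwright and M. Jordan, Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators, *Electron. J. Stat.* 11 (2017).

[26] S. Zhou, N. Xiu, Z. Luo and L. Kong, Sparse and low-rank covariance matrices estimation, arXiv:1407.4596.
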